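\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{The Exact Size-Independent Guarantee for Selecting $k$ Relays in Gaussian Half-Duplex Diamond Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the approximate capacity (the capacity up to a channel-independent gap) of a Gaussian Half-Duplex (HD) diamond network survives when only the best $k$ of its $N$ relays are used? The largest fraction that can be guaranteed for all $N$ was known for $k=1$ and $k=2$. We determine it for every $k$: it is $\frac{k}{k+2}$ for even $k$ and $1-\frac{1}{k+1}-\frac{1}{k+3}$ for odd $k$. The guarantee holds for all $N\ge k$ and all channel gains, and we give networks that meet it within a factor $1+1/\lfloor N/2\rfloor$. In particular, in the worst case over all $N$, $2m$ HD relays retain the same fraction $\frac{m}{m+1}$ as $m$ relays do in a Full-Duplex (FD) network.
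\end{abstract}

\section{Introduction}
Network simplification asks how much rate is lost when most relays of a wireless network are switched off. For Gaussian Full-Duplex (FD) diamond networks the answer is known~\cite{NOF}: some $k$ relays retain a fraction $\frac{k}{k+1}$ of the approximate capacity, however large the number $N$ of relays is, and no larger fraction can be promised.

The Half-Duplex (HD) problem is harder. The capacity now involves a listen/transmit schedule, and a schedule that suits the whole network may be useless for a few of its relays. Cardone, Fragouli and Tuninetti~\cite[Theorem~1]{CFT} found the worst-case fractions for $k\in\{1,2\}$. They are $\frac12$ and $\frac23$ when $N=k+1$, and $\frac14$ and $\frac12$ as $N\to\infty$.

Here we find the worst-case fraction over all $N$ for every $k$. The sequence begins
\[
\tfrac14,\ \tfrac12,\ \tfrac7{12},\ \tfrac23,\ \tfrac{17}{24},\ \tfrac34,\ \ldots
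\]
and tends to one. The proof splits the approximate capacity into flows through the individual relays. Relays with a large flow keep their original schedule. The others are viewed as intervals on a line, and a few of these intervals are selected and scheduled anew.

\smallskip
\noindent\textbf{Related Work.}
The guarantee $\frac12$ for two relays is due to Brahma and Fragouli~\cite{BF}. After~\cite{CFT}, Cardone, Ezzeldin, Fragouli and Tuninetti~\cite{CEFT} used submodularity to prove the guarantee $\frac kN$, which is tight for $k=N-1$. Jain, Mohajer and Cardone~\cite{JMC} settled $k=1$ for each $N$, where the fraction is $1/(2+2\cos\frac{2\pi}{N+2})$. For $k\ge3$, the best published guarantee that we know of is therefore $\max\{\frac12,\frac kN\}$.

Several of our tools come from earlier work. Flows in relay networks were obtained from polymatroid intersection~\cite{Edm} in~\cite{YS,RV}. We also use the Lov\'asz extension~\cite{Lov} of the cut function. The selection of relays at evenly spaced thresholds and the staircase network go back to~\cite{NOF}, and a doubled staircase is used in~\cite{CEFT} for $k=N-1$.

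\smallskip
\noindent\textbf{Paper Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} states the main theorem, derives the guarantee from three lemmas and gives the matching example. Section~\ref{sec:concl} lists open questions. The lemmas are proved in the appendices.

\section{System Model and Known Results}\label{sec:model}
We write $[a:b]$ for the integers from $a$ to $b$, $y^+=\max\{y,0\}$ and $x(\cA)=\sum_{i\in\cA}x_i$. A maximum over the empty set is $0$.

The model is that of~\cite{CFT}. Relay $i\in[1:N]$ and the destination observe
\[
Y_i=(1-S_i)h_{si}X_0+Z_i,\qquad Y_{N+1}=\sum_{i=1}^N S_ih_{id}X_i+Z_{N+1},
\]
where $S_i=0$ if relay $i$ listens and $S_i=1$ if it transmits. The inputs have unit average power, the noises are independent $\mathcal{CN}(0,1)$, and the gains are fixed and known to all nodes. The \emph{links} of relay $i$ are $\ell_i=\log(1+|h_{si}|^2)$ and $r_i=\log(1+|h_{id}|^2)$.

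In a subnetwork $\cK\subseteq[1:N]$, a \emph{state} is the set $\cR\subseteq\cK$ of listening relays, and a \emph{schedule} $\lambda$ is a distribution on states. The approximate HD capacity of $\cK$ is
\begin{equation}\label{eq:cap}
\Ca_\cK=\max_\lambda\min_{\cA\subseteq\cK}\mathbb E_{\cR\sim\lambda}\,c(\cA,\cR),\qquad
c(\cA,\cR)=\max_{i\in\cA\cap\cR}\ell_i+\max_{i\in\cK\setminus(\cA\cup\cR)}r_i .
\end{equation}
It differs from the Shannon capacity of $\cK$ by $O(|\cK|)$ bits, uniformly in the gains (see~\cite[Section~II]{CFT}). It is nondecreasing in $\cK$ and scales linearly when all links are scaled. We put $\Ca=\Ca_{[1:N]}$ and $\Ca_{k,N}=\max_{|\cK|\le k}\Ca_\cK$.

We use the polymatroid intersection theorem~\cite{Edm} in the following form. Let $f_1,f_2$ be nondecreasing submodular set functions on $[1:N]$ that vanish at $\emptyset$. Then there is $x\in\mathbb R_{\ge0}^N$ with $x(\cA)\le\min\{f_1(\cA),f_2(\cA)\}$ for all $\cA$ and $x([1:N])=\min_\cA\{f_1(\cA)+f_2(\cA^c)\}$.

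\section{The Fraction of the HD Capacity Retained by $k$ Relays}\label{sec:main}

\begin{thm}\label{thm:main}
For all $1\le k\le N$, every Gaussian HD diamond network with $N$ relays satisfies
\begin{equation}\label{eq:main}
\Ca_{k,N}\ge\rho_k\,\Ca,\qquad
\rho_k=\begin{cases}\dfrac{k}{k+2}, & k\text{ even},\\[3mm]
1-\dfrac1{k+1}-\dfrac1{k+3}, & k\text{ odd}.\end{cases}
\end{equation}
Conversely, for every $N\ge2$ there is an $N$-relay network with $\Ca>0$ and $\Ca_{k,N}\le\rho_k\left(1+1/\lfloor N/2\rfloor\right)\Ca$ for all $k\in[1:N]$. Hence $\rho_k$ is the largest constant for which~\eqref{eq:main} holds for all $N$.
\end{thm}

\begin{rem}
For $k=1,2$ we recover the large-$N$ cases of~\cite[Theorem~1]{CFT}. For $k\ge3$ and $N\ge k+3$, the fraction $\rho_k$ is strictly larger than $\max\{\frac12,\frac kN\}$. For a fixed $N$, the theorem locates the worst-case fraction only within the factor $1+1/\lfloor N/2\rfloor$.
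\end{rem}

\begin{rem}
In terms of Shannon capacities, some $k$ relays achieve $\rho_k$ times the capacity of the whole network, less $O(N)$ bits.
\end{rem}

The proof works with auxiliary networks. Take a set $\cL$ of relays, weights $x_i>0$, and two linear orders $\le_\ell$ and $\le_r$. The \emph{cumulative network} on $\cL$ is the HD diamond network with links
\[
\tilde\ell_i=x(\{j\in\cL:j\le_\ell i\}),\qquad \tilde r_i=x(\{j\in\cL:j\le_r i\}).
\]
Its \emph{total weight} is $W=x(\cL)$. We write $\tilde\Ca^\cL_\cK$ for~\eqref{eq:cap} evaluated with these links. The first lemma is proved in Appendix~\ref{app:red}.

\begin{lem}\label{lem:red}
In any HD diamond network, let $\le_\ell$ and $\le_r$ sort the relays by increasing $\ell_i$ and $r_i$, with ties broken arbitrarily. There are weights $x_i\ge0$ with sum $\Ca$ such that, for all disjoint sets $\cH,\cL$ of relays of positive weight and all $\cK\subseteq\cL$,
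\[
\Ca_{\cH\cup\cK}\ge x(\cH)+\tilde\Ca^\cL_\cK .
\]
\end{lem}

In a cumulative network, a relay is \emph{dominated} if another relay has both links larger. List the undominated relays $T_1,T_2,\ldots$ by increasing $\tilde\ell$. We identify $T_i$ with the interval $(\tilde\ell_{T_{i-1}},\tilde\ell_{T_i}]$, where $\tilde\ell_{T_0}=0$, and call it a \emph{tile}. The tiles partition $(0,W]$.

If $W>2$, write $W=n+2-\kappa$ with an integer $n\ge1$ and $0\le\kappa<1$. The network is \emph{coarse} if some tile contains $[t,t+1-\kappa]$ for some $t\in[1:n]$. Finally, for $n\ge0$ let
\[
\kappa_n=\begin{cases}0,&n\text{ even},\\ \frac1{n+2},&n\text{ odd},\end{cases}
\qquad W_n=n+2-\kappa_n,\qquad\text{so that}\quad \rho_k=1-\frac2{W_k}.
\]
The next two lemmas are proved in Appendices~\ref{app:light} and~\ref{app:exc}, using the constructions of Appendix~\ref{app:tools}.

\begin{lem}\label{lem:light}
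Consider a cumulative network with all weights at most $1$ and $W=n+2-\kappa$, where $n\ge1$ and $0\le\kappa<1$. If $\kappa=\kappa_n$, or if the network is coarse, then $\tilde\Ca^\cL_\cK\ge W-2$ for some $\cK$ with $|\cK|\le n$.
\end{lem}

\begin{lem}\label{lem:exc}
Consider a cumulative network with $W=n+2$, where $n\ge2$ is even. Suppose that a relay $J$ has weight $1+\epsilon$ with $0<\epsilon\le\frac1{n+1}$, and that the cumulative network on $\cL\setminus\{J\}$ is not coarse. Then $\tilde\Ca^\cL_\cK\ge W-2$ for some $\cK$ with $|\cK|\le n$.
\end{lem}

\subsection{The guarantee for all $k$ and $N$}
Take the weights of Lemma~\ref{lem:red}, label the relays so that $x_1\ge\dots\ge x_N$, and put $V_j=\sum_{i>j}x_i$. If $V_k=0$, at most $k$ relays have positive weight, and they achieve $\Ca$ by Lemma~\ref{lem:red}.

Otherwise, choose $j\in[0:k]$ to minimize $V_j/W_{k-j}$, and scale links and weights so that the minimum is $1$. With $n=k-j$ we have
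\begin{equation}\label{eq:peel}
V_j=W_n,\qquad V_i\ge W_{k-i}\quad\text{for all } i\in[0:k].
\end{equation}
In particular $\Ca=V_0\ge W_k$, so $\Ca-2\ge\rho_k\Ca$. It suffices to achieve $\Ca-2$ with at most $k$ relays. Let $\cH=[1:j]$, and let $\cL$ consist of the other relays of positive weight. Then $x(\cH)+W_n-2=\Ca-2$.

\noindent$\bullet$ \textbf{Case (i):} $n=0$. Since $W_0=2$, the set $\cH$ achieves $\Ca-2$ by Lemma~\ref{lem:red}.

\noindent$\bullet$ \textbf{Case (ii):} $n\ge1$ and $x_{j+1}\le1$. Apply Lemma~\ref{lem:light} to $\cL$, with $\kappa=\kappa_n$, and then Lemma~\ref{lem:red}.

\noindent$\bullet$ \textbf{Case (iii):} $n\ge1$ and $x_{j+1}=1+\epsilon$ with $\epsilon>0$. By~\eqref{eq:peel}, $x_{j+1}\le W_n-W_{n-1}=1-\kappa_n+\kappa_{n-1}$. Hence $n$ is even and $\epsilon\le\frac1{n+1}$. Also $x_{j+1}+x_{j+2}\le W_n-W_{n-2}=2$. So the cumulative network on $\cL'=\cL\setminus\{j+1\}$ has weights at most $1$ and total weight $(n-1)+2-\epsilon$.

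If this network is coarse, Lemma~\ref{lem:light} selects at most $n-1$ of its relays. By Lemma~\ref{lem:red}, they achieve $\Ca-2$ together with $[1:j+1]$. If it is not coarse, Lemma~\ref{lem:exc} selects at most $n$ relays of $\cL$, and they achieve $\Ca-2$ together with $\cH$. This proves~\eqref{eq:main}.

\subsection{Tightness for $N\gg1$}
\noindent\textbf{Example.}
Let $M=\lfloor N/2\rfloor$ and $D=M+1$. Take two copies of the staircase $(\ell,r)=(i,D-i)$, $i\in[1:M]$. If $N$ is odd, add a relay with zero links, which can be ignored.

Within one copy, $\max_{\cA}\ell_i+\max_{\cA^c}r_i\ge M$ for every cut $\cA$. Let one copy listen while the other transmits, and exchange their roles for half of the time. This gives $\Ca\ge M$.

Now fix at most $k$ relays. Take the random cut $\cA=\{i:\ell_i\le\theta\}$ with $\theta$ uniform on $[0,D]$, and any state $\cR$ with $a$ listeners. Their values $\ell_i$ divide $[0,D]$ into lengths $d_0,\dots,d_a\ge0$, so
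\[
\mathbb E\Big[\theta-\max_{i\in\cA\cap\cR}\ell_i\Big]=\sum_{m=0}^a\frac{d_m^2}{2D}\ge\frac{D}{2(a+1)}.
\]
Since $r_i=D-\ell_i$, the second term of $c(\cA,\cR)$ likewise falls short of $D-\theta$ by at least $\frac{D}{2(k-a+1)}$ on average. Thus, in every state,
\[
\mathbb E\,c(\cA,\cR)\le D\Big(1-\frac1{2(a+1)}-\frac1{2(k-a+1)}\Big)\le D\rho_k ,
\]
because the middle expression is largest at $a=\lfloor k/2\rfloor$. Every schedule therefore has a cut of value at most $D\rho_k$. Hence $\Ca_{k,N}\le\rho_k(1+1/M)\Ca$, which completes the proof of Theorem~\ref{thm:main}.

\subsection{Comparison with FD simplification}
Let $\rho^{\rm FD}_m=\frac m{m+1}$ be the FD guarantee of~\cite{NOF}. Then
\[
\rho_k=\tfrac12\big(\rho^{\rm FD}_{\lfloor k/2\rfloor}+\rho^{\rm FD}_{\lceil k/2\rceil}\big).
\]
This is the fraction obtained by dividing the $k$ relays evenly between two equal FD networks that take turns. A general HD network has no such decomposition, but by Theorem~\ref{thm:main} it never does worse. To guarantee the fraction $\frac m{m+1}$ for all $N$, exactly $m$ relays are needed in FD and exactly $2m$ in HD.

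\section{Conclusions and Future Work}\label{sec:concl}
For every $k$, we found the largest fraction of the approximate HD capacity that $k$ relays are sure to retain in diamond networks of arbitrary size. The exact worst case for a fixed $N$ remains open for $2\le k\le N-2$. It would also be useful to attain $\rho_k$ by a selection rule that does not start from an optimal schedule of the whole network.

\appendices

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
Draw $\cR$ from an optimal schedule of the whole network, and put
\[
f_1(\cA)=\mathbb E\max_{i\in\cA\cap\cR}\ell_i,\qquad f_2(\cA)=\mathbb E\max_{i\in\cA\setminus\cR}r_i .
\]
These functions are nondecreasing and submodular, and $\Ca=\min_\cA\{f_1(\cA)+f_2(\cA^c)\}$. Polymatroid intersection gives $x\ge0$ with sum $\Ca$ and $x(\cA)\le\min\{f_1(\cA),f_2(\cA)\}$ for all $\cA$.

Let $\cH$ follow $\cR$. Independently, let $\cK$ follow a schedule that attains $\tilde\Ca^\cL_\cK$. Fix a cut $\cA\subseteq\cH\cup\cK$ and condition on the state of $\cK$. Let $i$ be the $\le_\ell$-largest listener in $\cA\cap\cK$, and let $\mathcal D=\{j\in\cL:j\le_\ell i\}$. If there is no such listener, take $\mathcal D=\emptyset$ and read $\tilde\ell_i$ as $0$.

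Every $j\in\mathcal D$ has $\ell_j\le\ell_i$. So the first term of the cut value has conditional mean at least
\[
f_1\big((\cA\cap\cH)\cup\mathcal D\big)\ge x(\cA\cap\cH)+\tilde\ell_i .
\]
In the same way, the second term has conditional mean at least $x(\cH\setminus\cA)$ plus the largest $\tilde r$ among the transmitters in $\cK\setminus\cA$. Adding the two bounds and averaging over the state of $\cK$ proves the lemma.

\section{Blocks and Their Concatenation}\label{app:tools}
From now on we work in a cumulative network. Relay $i$ has \emph{start} $s(i)=W-\tilde r_i$ and \emph{end} $e(i)=\tilde\ell_i$. Its start may exceed its end. A set of relays \emph{spans} $[\alpha,\beta]$ if its approximate HD capacity with the links
\[
\big((e(i)-\alpha)^+,\ (\beta-s(i))^+\big)
\]
is at least $\beta-\alpha-2$. In Lemmas~\ref{lem:light} and~\ref{lem:exc} we must span $[0,W]$ with at most $n$ relays.

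A \emph{block} on $[\alpha,\beta]$ has \emph{leaders} $J_1,\dots,J_q$, whose starts and ends are increasing. We add dummy leaders with $e(J_{-1})=e(J_0)=\alpha$ and $s(J_{q+1})=s(J_{q+2})=\beta$. For $i\in[0:q+1]$, the \emph{bypass} of $J_i$ is a sequence that leads from $J_{i-1}$ to $J_{i+1}$ through zero or more further relays, called \emph{helpers}. All leaders and helpers must be distinct. If $Q$ immediately follows $P$ in a bypass, their \emph{gap} is $s(Q)-e(P)$. The \emph{width} $\gamma_i$ is the largest gap in the bypass of $J_i$.

\begin{lem}\label{lem:block}
The relays of a block span $[\alpha,\beta]$ if
\begin{equation}\label{eq:width}
\gamma_i+\gamma_{i+1}\le4\qquad\text{for all } i\in[0:q].
\end{equation}
\end{lem}

\begin{IEEEproof}
In this proof, $\ell_i,r_i$ denote the links $(e(i)-\alpha)^+,(\beta-s(i))^+$. For a vector $p$ with entries in $[0,1]$, indexed by the relays of the block, put
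\[
\Phi(p,\cR)=\int_0^1c(\{i:p_i>\theta\},\cR)\,d\theta .
\]
This is the area of $\bigcup_{i\in\cR}[0,p_i]\times[0,\ell_i]$ plus the area of $\bigcup_{i\notin\cR}[p_i,1]\times[0,r_i]$. It is convex in $p$, since the length of each horizontal slice is a maximum of affine functions. It is an average of cut values, and every cut arises from a $0/1$ vector. By the minimax theorem, the approximate capacity equals $\min_p\max_\cR\Phi(p,\cR)$.

Suppose $\ell_i\le\ell_j$, $r_i\ge r_j$ and $p_i<p_j$, and exchange $p_i$ with $p_j$. Both new listening rectangles lie in the old listening rectangle of $j$. Both new transmitting rectangles lie in the old transmitting rectangle of $i$. Hence $\Phi$ does not increase in a state where $i$ and $j$ have the same mode. In any other state, its new value is at most its old value with $j$ listening, $i$ transmitting and the rest unchanged. So $\max_\cR\Phi$ does not increase, and some minimizer $p$ is nonincreasing along $J_1,\dots,J_q$.

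For this $p$, each cut $\cA=\{m:p_m>\theta\}$ contains exactly the leaders $J_1,\dots,J_i$, for some $i\in[0:q]$. Count the left dummies in $\cA$ and the right dummies outside it. Form two lanes: $J_m$ belongs to lane $m \bmod 2$, and the helpers in its bypass belong to the other lane. Consider the two states in which one lane listens and the other transmits.

The bypass of $J_i$ contains consecutive members $P\in\cA$ and $Q\notin\cA$. They contribute at least $e(P)-\alpha$ in the state where their lane listens, and at least $\beta-s(Q)$ in the state where it transmits. The same holds for the bypass of $J_{i+1}$, which lies in the other lane. The two cut values therefore add up to at least $2(\beta-\alpha)-\gamma_i-\gamma_{i+1}$. Integrating over $\theta$ gives $\max_\cR\Phi(p,\cR)\ge\beta-\alpha-2$.
\end{IEEEproof}

\begin{lem}\label{lem:concat}
Let $0\le\alpha\le\beta-2$. If $\cK_1$ spans $[0,\alpha+2]$, $\cK_2$ spans $[\alpha,\beta]$ and $\cK_1\cap\cK_2=\emptyset$, then $\cK_1\cup\cK_2$ spans $[0,\beta]$.
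\end{lem}

\begin{IEEEproof}
Put $\alpha'=\beta-\alpha-2$, run optimal schedules of the two sets independently, and fix a cut. Let $L_m,R_m$ be the means of the two terms of the cut value of $\cK_m$, computed with the links of its own interval. Then $L_1+R_1\ge\alpha$ and $L_2+R_2\ge\alpha'$.

Condition on the first term $y$ of $\cK_2$. The first term of the union is at least $\alpha+y$ if $y>0$, and has mean at least $L_1$ if $y=0$. So its mean is at least $\min\{L_1,\alpha\}+L_2$. Symmetrically, the second term has mean at least $R_1+\min\{R_2,\alpha'\}$. The sum is at least $\alpha+\alpha'=\beta-2$.
\end{IEEEproof}

\begin{lem}\label{lem:bypass}
Let $J$ be a relay, $x_J\le\tau<\gamma$, $b\ge0$ and $s^*\le W$, and let $\mu\ge0$ be an integer. Suppose that
\begin{equation}\label{eq:reach}
w\le b+\gamma+\mu(\gamma-\tau)\qquad\text{and}\qquad w\le s^*+\gamma-\tau .
\end{equation}
Then the end $b$ can be joined to the start $w$, with all gaps at most $\gamma$, through at most $\mu$ distinct helpers $Q\ne J$. No helper is used if $w\le b+\gamma$. Each helper satisfies
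\[
s(Q)<s^*,\qquad e(Q)\ge\min\{b+\gamma,s^*\}-\tau>b .
\]
\end{lem}

\begin{IEEEproof}
Let $\tau<y\le W$. The relays with $e<y-\tau$ have total weight less than $y-\tau$, and those with $s\ge y$ have total weight at most $W-y$. The remaining weight exceeds $\tau$. So some $Q\ne J$ has $s(Q)<y$ and $e(Q)\ge y-\tau$.

Let $a$ be the current end, initially $b$. While $a+\gamma<w$, append such a $Q$ for $y=\min\{a+\gamma,s^*\}$. Here $y-\tau>a$, because $\gamma>\tau$ and $s^*-\tau\ge w-\gamma>a$. The ends thus increase strictly. Each step either gains at least $\gamma-\tau$, or reaches $s^*-\tau\ge w-\gamma$ and is the last. Hence at most $\mu$ steps occur.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:light}}\label{app:light}
Write a tile as $T=(\sigma(T),e(T)]$. The starts and ends of $T_1,T_2,\ldots$ increase strictly, and $s(T_1)=0$. Every relay is a tile or is dominated by one. Therefore
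\begin{equation}\label{eq:between}
\text{no relay has both } e>e(T_i)\text{ and } s<s(T_{i+1}).
\end{equation}
Summing weights gives $W\le e(T_i)+W-s(T_{i+1})$. So $s(T)\le\sigma(T)$ for every tile.

The leaders will be tiles. We set up $n$ cells, each of which pays for one relay.

\subsection{Cells, targets and leaders}
Define \emph{grid points} $g_t$, $t\in[1:n+1]$. If the network is not coarse, let $g_t=t$. If it is coarse, let $t_0\in[1:n]$ be the least index for which a tile contains $[t_0,t_0+1-\kappa]$. Then let $g_t=t$ for $t\le t_0$ and $g_t=t-\kappa$ for $t>t_0$, so that $g_{n+1}=W-1$.

The \emph{cells} are $[g_t,g_{t+1}]$, $t\in[1:n]$. A tile is \emph{long} if it contains a cell, and \emph{short} otherwise. Long tiles exist exactly when the network is coarse. All cells have length $1$, except possibly one in the first long tile. For a long tile, let $g^-$ and $g^+$ be its first and last grid points, and $\nu\ge g^+-g^-$ its number of cells. It satisfies $g^--1\le\sigma<g^-$ and $g^+\le e\le g^++1$.

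The long tiles separate the short tiles into \emph{runs}, which may be empty. They separate the cells that lie in no long tile in the same way, and we assign those cells to the corresponding runs. An empty first or last run has no cell. An empty run between two long tiles has one cell, which we call a \emph{spare}.

To each nonempty run attach a sequence $z_t$, $t\in[-1:n+2]$, as follows.
\begin{itemize}
\item If there is no long tile, so that $\kappa=\kappa_n$, let $z_t=t(1+\kappa)$ for even $t$ and $z_t=(t+1)(1-\kappa)$ for odd $t$.
\item Otherwise, let $z_t=2\lceil t/2\rceil$ for the run before the first long tile, and $z_t=W-2\lfloor(n+2-t)/2\rfloor$ for every later run.
\end{itemize}
Each sequence is nondecreasing. We have $z_{-1}=z_0=0$ for a run that begins at $0$, and $z_{n+1}=z_{n+2}=W$ for a run that ends at $W$. When comparing positions in a later run with indices, we translate the positions by $\kappa$. With this convention, in all cases,
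\begin{equation}\label{eq:z}
t\le z_t\le t+1\quad(0\le t\le n+1),\qquad z_{t+1}+z_{t+2}-z_{t-1}-z_t=4\quad(0\le t\le n).
\end{equation}

If cell $t$ belongs to the run, we call $z_t$ a \emph{target}. It lies in cell $t$. Targets are counted with multiplicity. A short tile holds at most two targets, since three would enclose a cell. Call a short tile $T$ \emph{double} if it holds two, say $z_t$ and $z_{t+1}$. It then contains $t+1$, and so
\begin{equation}\label{eq:double}
t\le\sigma(T),\qquad e(T)<t+2 .
\end{equation}
Hence $T$ has a neighboring tile on each side, and no two double tiles are adjacent. We say that $T$ \emph{prefers} its right neighbor if $\sigma(T)+e(T)\le z_t+z_{t+1}$, and its left neighbor otherwise. In both cases, $T$ and its preferred neighbor $T'$ satisfy
\begin{equation}\label{eq:pref}
\sigma(T)+\sigma(T')\le z_t+z_{t+1}\le e(T)+e(T').
\end{equation}

We select the following tiles as leaders.
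\begin{itemize}
\item[(S1)] Every long tile, and every tile that holds a target.
\item[(S2)] For each target held by a long tile, the adjacent tile in the run of that target.
\item[(S3)] The preferred neighbor of each double tile. If that neighbor is long or holds a target, also the other neighbor.
\end{itemize}
A short leader that holds a target is paid for by its first target. Any other short leader is paid for by the target in (S2), or by the second target of the double tile in (S3). So no run has more leaders than cells. A nonempty run between long tiles has a target, and hence a leader.

\subsection{Widths outside the long tiles}
List all leaders as $J_1,\dots,J_q$, with dummies at $0$ and $W$. Write $e_i=e(J_i)$ and $\sigma_i=\sigma(J_i)$, with $\sigma=W$ for the right dummies. Only the bypasses of long leaders will have helpers. For every other $J_i$, dummies included, $\gamma_i\le\sigma_{i+1}-e_{i-1}$. The next two lemmas do not use the bound on the weights.

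\begin{lem}\label{lem:short}
If neither $J_i$ nor $J_{i+1}$ is long, then $\gamma_i+\gamma_{i+1}\le4$. This remains true if further short tiles are made leaders.
\end{lem}

\begin{IEEEproof}
We bound $\Gamma=\sigma_{i+1}+\sigma_{i+2}-e_{i-1}-e_i$, using the sequence of the run at hand. Let $z_t$ be the last term located in or before $J_i$, where $z_{n+1},z_{n+2}$ count as located after all tiles. Then $e_i\ge z_t$ and $\sigma_{i+1}\le z_{t+1}$. By (S1), each term located before $J_i$ is at most $e_{i-1}$, and each term located after $J_{i+1}$ is at least $\sigma_{i+2}$.

Together with~\eqref{eq:pref}, this gives $e_{i-1}+e_i\ge z_{t-1}+z_t$ unless $J_i$ is double and prefers right. It also gives $\sigma_{i+1}+\sigma_{i+2}\le z_{t+1}+z_{t+2}$ unless $J_{i+1}$ is double and prefers left. Apart from these two exceptions, $\Gamma\le4$ by~\eqref{eq:z}. In the exceptional cases the two tiles are adjacent, so $\Gamma=\sigma_{i+2}-e_{i-1}$.

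Suppose that $J_i$ is double and prefers right. If $J_{i+1}$ holds no target, then $\Gamma\le z_{t+1}-z_{t-2}\le4$. Otherwise it holds exactly one. Then (S3) and~\eqref{eq:double} give $e_{i-1}=\sigma_i\ge t-1$, while $\sigma_{i+2}\le z_{t+2}\le t+3$.

Suppose that $J_{i+1}$ is double and prefers left. If $J_i$ holds no target, then $\Gamma\le z_{t+3}-z_t\le4$. Otherwise it holds exactly one, and $\sigma_{i+2}=e_{i+1}<t+3$ while $e_{i-1}\ge z_{t-1}\ge t-1$.

We used only that the tiles in (S1)--(S3) are among the leaders.
\end{IEEEproof}

\begin{lem}\label{lem:edge}
Let $J_i$ be long. If $J_{i-1}$ is not long, then $u:=g^--e_{i-1}\in[0,1]$ and $\gamma_{i-1}\le2-u$. If $J_{i+1}$ is not long, then $v:=\sigma_{i+1}-g^+\in[0,1]$ and $\gamma_{i+1}\le2-v$.
\end{lem}

\begin{IEEEproof}
Recall that $\gamma_{i-1}\le\sigma_i-e_{i-2}$ and $g^--1\le\sigma_i\le g^-$. If $g^-=1$, then $e_{i-1}=e_{i-2}=0$ and the claim holds. Otherwise, $g^-$ or $g^--1$ is a target of the preceding run.

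If $g^-$ is a target, then $e_{i-1}=\sigma_i$ by (S2). The term $g^--2$ of the sequence is located before the short tile $J_{i-1}$. So $e_{i-2}\ge g^--2$, which gives the claim.

If $z=g^--1$ is a target, it lies in the previous long tile or in a double tile, so $e_{i-1}\ge z$. By (S2) or~\eqref{eq:pref}, we have $e_{i-2}+e_{i-1}\ge2z$, unless the double tile prefers $J_i$ itself. This inequality reads $e_{i-2}\ge g^--2+u$, as required. In the excluded case, (S3) gives $e_{i-1}=\sigma_i$ and $e_{i-2}=\sigma_{i-1}\ge g^--2$, which again suffices.

The claim on $v$ follows by exchanging left and right, and $\sigma$ and $e$.
\end{IEEEproof}

If there is no long tile, Lemmas~\ref{lem:block} and~\ref{lem:short} finish the proof.

\subsection{Bypassing the long tiles}
We treat the long tiles from left to right. Their bypasses come from Lemma~\ref{lem:bypass}, with $\tau=1$ and with $s^*$ the start of the next leader in the full list ($W$ if there is none). Normally $w=s^*$, and the second condition in~\eqref{eq:reach} is automatic.

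Between two adjacent long tiles we may instead \emph{split at} a point $\beta$. This means that the current block ends with right dummies at $w=\beta$, and a new block begins with left dummies at $\beta-2$. A split does not affect the widths bounded in Lemmas~\ref{lem:short} and~\ref{lem:edge}.

Say that a long tile $J$ \emph{admits} $(\eta,d)$, where $\eta\ge0$, if the earlier splits and bypasses can be chosen so that the following hold.
\begin{itemize}
\item All conditions~\eqref{eq:width} that precede the bypass of $J$ are met, and the width just before it is at most $2-\eta$.
\item With $\gamma=2+\eta$, we have $b+\gamma+\mu(\gamma-1)\ge g^++d$. Here $b$ is the end at which the bypass of $J$ begins. The number $\mu\ge0$ is the number of cells to the left of $g^+$, less the number of relays used so far, including $J$.
\end{itemize}
We show by induction that every long tile has the following property.
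\begin{quote}
$(\star)$ For some $\phi\in[0,1]$, the tile admits $(0,\phi)$, and for every $d\in(\phi,1]$ it admits $(\eta,d)$ for some $\eta$ with $\min\{d,1-\phi\}\le\eta\le d$.
\end{quote}

Suppose first that the preceding leader is not long. By Lemma~\ref{lem:edge}, $b=g^--u$ and the preceding width is at most $2-u$. Also $\mu\ge\nu-1$. For $0\le\eta\le u$,
\begin{equation}\label{eq:entry}
b+\gamma+\mu(\gamma-1)\ge g^--u+2+\eta+(\nu-1)(1+\eta)\ge g^++1-u+\eta .
\end{equation}
So $(\star)$ holds with $\phi=1-u$ and $\eta=\min\{d,u\}$.

Next, suppose that $J$ satisfies $(\star)$ and that the following leader is not long. With $v$ as in Lemma~\ref{lem:edge}, $J$ admits $(\eta,v)$ for some $\eta\le v$. Since $s^*\le g^++v$, Lemma~\ref{lem:bypass} gives a bypass of width at most $2+\eta$ within the budget. Both adjacent widths are at most $2-\eta$. The construction thus continues through the next run, up to the next long tile or to $W$.

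It remains to pass from $J$ to an adjacent long tile $B$, using the spare. Translate so that $g^+(J)=0$. Then $g^-(B)=1$ and $g^+(B)=1+\nu'$, where $\nu'\ge1$ is the number of cells of $B$. Write $s_B=s(B)$ and $e_J=e(J)$, so that $s_B\le e_J$ and $0\le e_J<1$. Let $\phi$ be given by $(\star)$ for $J$.

\noindent$\bullet$ \textbf{Case (i):} $s_B\le\phi$. Use $(0,\phi)$ to bypass $J$ with width at most $2$, and leave the spare to $B$. Then $b=e_J$, $\mu\ge\nu'$ and $e_J+2+\nu'\ge g^+(B)+1$. So $B$ admits $(0,1)$, and $(\star)$ holds for $B$ with $1$ in place of $\phi$.

\noindent$\bullet$ \textbf{Case (ii):} $s_B>\phi$ and $s_B+e_J\ge1$. By $(\star)$, $J$ admits $(\eta,e_J)$ with $1-s_B\le\eta\le e_J$. Give the spare to the bypass of $J$ and split at $2$. Both conditions in~\eqref{eq:reach} hold, since
\[
2\le s_B+1+\eta\le e_J+1+\eta .
\]
The last width of the block is $2-e_J\le2-\eta$. In the new block, $B$ has $b=0=g^-(B)-1$, $\mu\ge\nu'-1$ and preceding width $s_B\le1$. So~\eqref{eq:entry} with $u=1$ gives $(\star)$ for $B$.

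\noindent$\bullet$ \textbf{Case (iii):} $s_B>\phi$ and $s_B+e_J<1$. Then $0<s_B<\frac12$. We prove $(\star)$ for $B$ with $e_J$ in place of $\phi$.

With $(0,\phi)$ and the spare, $J$ has a bypass of width at most $2$, because $s_B\le\phi+1$. Since $e_J+2+(\nu'-1)=g^+(B)+e_J$, the tile $B$ admits $(0,e_J)$.

For $d\in(e_J,1]$ we choose differently. By $(\star)$, $J$ admits $(\eta_0,1)$ for some $\eta_0\le1$. Split at $1$ and leave the spare to $B$. The conditions in~\eqref{eq:reach} hold since $s_B>0$, and the last width of the block is $1-e_J\le2-\eta_0$. Put $\eta=\min\{d,1-s_B\}$. Then
\[
\eta>e_J,\qquad \min\{d,1-e_J\}\le\eta\le d\le2\eta .
\]
In the new block, $B$ has $b=-1$, $\mu\ge\nu'$ and preceding width $s_B+1\le2-\eta$. Moreover,
\[
-1+2+\eta+\nu'(1+\eta)\ge g^+(B)+2\eta\ge g^+(B)+d .
\]
So $B$ admits $(\eta,d)$. This completes the induction.

\subsection{The selected relays are distinct}
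With indices taken in the full list of leaders, every helper $Q$ of $J_i$ satisfies
\begin{equation}\label{eq:fresh}
Q\ne J_i,\qquad e(Q)>e(J_{i-1}),\qquad s(Q)<s(J_{i+1}).
\end{equation}
This is part of Lemma~\ref{lem:bypass}, except for the bound on $e(Q)$ when $J_i=B$ follows a split. There, in the coordinates used above, $b+\gamma>e_J+1$ in both Cases (ii) and (iii). If a helper is used, then also $s^*>e_J+1$. Indeed, either $s^*=w>b+\gamma$, or we split again after $B$, which happens only if $s^*>g^+(B)\ge2$. Hence $e(Q)\ge\min\{b+\gamma,s^*\}-1>e_J$.

By~\eqref{eq:fresh}, no helper is a leader. Suppose that $Q$ helps both $J_i$ and $J_j$ with $i<j$. If $j>i+1$, then $Q$ dominates the tile $J_{i+1}$, which is impossible. If $j=i+1$, the two long tiles are adjacent, and $Q$ contradicts~\eqref{eq:between}.

We have obtained disjoint blocks that satisfy~\eqref{eq:width} and have at most $n$ relays in total. By Lemmas~\ref{lem:block} and~\ref{lem:concat}, their union spans $[0,W]$.

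\section{Proof of Lemma~\ref{lem:exc}}\label{app:exc}
Put $\tau=1+\epsilon$. Select leaders in the network on $\cL$ as in Appendix~\ref{app:light}. Here $\kappa=0$ and $n$ is even, so the grid points are integers and the targets are even integers. Lemmas~\ref{lem:short} and~\ref{lem:edge} apply.

\subsection{There is at most one long tile}
Call the tiles of the network on $\cL\setminus\{J\}$ \emph{old}. They partition $(0,n+1-\epsilon]$, and none contains $[t,t+1-\epsilon]$ with $t\in[1:n-1]$. Inserting $J$ adds $\tau$ to the ends of the relays that follow $J$ in $\le_\ell$. It changes neither the other ends nor domination among the old relays.

If $J$ is dominated, one old tile $(\sigma,e]$ becomes $T=(\sigma,e+\tau]$. If $J$ is undominated, let $T=J$. In both cases the tiles before $T$ are old tiles, and each tile after $T$ lies in an old tile translated by $\tau$. Consequently,
\begin{equation}\label{eq:fine}
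\begin{aligned}
&\text{no tile before $T$ contains $[t,t+1-\epsilon]$ with $t\in[1:n-1]$;}\\
&\text{no tile after $T$ contains $[t+\epsilon,t+1]$ with $t\in[2:n]$.}
\end{aligned}
\end{equation}
The former tiles do not contain $n+1$, and the latter do not contain $1$. So only $T$ can be long.

If $T$ is short, Lemmas~\ref{lem:block} and~\ref{lem:short} finish the proof. Otherwise write $T=J_i$, take $u,v$ from Lemma~\ref{lem:edge}, and let $s^*=s(J_{i+1})\le g^++v$. The bypass of $T$ begins at $b=g^--u$. If $\nu=1$, it needs no helper, since its gap is at most $1+u+v\le2+\min\{u,v\}$.

So let $\nu\ge2$. Then $T=J$: if $(\sigma,e+\tau]$ contained two cells, with union $[t,t+2]$, the old tile $(\sigma,e]$ would contain $[t,t+1-\epsilon]$.

\subsection{The case $T=J$ and $\nu\ge2$}
We may use $\nu-1$ further relays. By Lemma~\ref{lem:bypass}, $\mu$ helpers give a bypass of width at most $2+\eta$ if
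\begin{equation}\label{eq:need}
2+\eta+\mu(1+\eta-\epsilon)\ge\nu+u+v .
\end{equation}
These helpers satisfy~\eqref{eq:fresh}, so they are not leaders.

Let $\eta_1=\min\{u,v\}$ and $\eta_2=\max\{u,v\}$. For $\eta=\eta_1$ and $\mu=\nu-1$, condition~\eqref{eq:need} reads $1-\eta_2\ge(\nu-1)(\epsilon-\eta_1)$. If it holds, we are done. Otherwise, since $(\nu+1)\epsilon\le(n+1)\epsilon\le1$,
\begin{equation}\label{eq:fail}
\eta_1<\epsilon,\qquad \eta_2>1-(\nu-1)(\epsilon-\eta_1)\ge2\epsilon .
\end{equation}

If $u=\eta_1$, then $g^-\ge2$ and $e_{i-1}>g^--\epsilon$. By~\eqref{eq:fine}, the tile containing $g^--1$ precedes $J_{i-1}$. We make it a leader, which gives $\gamma_{i-1}\le1$. If $v=\eta_1$, then $g^+\le n$, and in the same way the tile containing $g^++1$ follows $J_{i+1}$. We make it a leader, which gives $\gamma_{i+1}\le1$. In either case Lemma~\ref{lem:short} still holds, and the bypass of $J$ may now have width $\gamma=2+\eta_2$.

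If that tile was already a leader, we still have $\mu=\nu-1$, and~\eqref{eq:need} holds with $\eta=\eta_2$ because $\eta_2\ge\epsilon$. If not, we have $\mu=\nu-2$, and~\eqref{eq:need} reads $(\nu-2)(\eta_2-\epsilon)\ge\eta_1$. By~\eqref{eq:fail}, this holds for $\nu\ge3$.

In the remaining case $\nu=2$, and the tile was not yet a leader. Then $g:=g^-$ and $g^+=g+2$ are even, so both are targets, and (S2) gives $\sigma(J)=g-u$ and $e(J)=g+2+v$. From~\eqref{eq:fail} and $\epsilon\le\frac13$ we get $2\eta_2>1+\epsilon+\eta_1$, that is,
\begin{equation}\label{eq:last}
2\gamma-\tau>4+\eta_1 .
\end{equation}
If $s^*\le g-u+\gamma$, no helper is needed. Otherwise we withdraw one selection made under (S2), and spend its target on one helper.

\noindent$\bullet$ \textbf{Case (i):} $u=\eta_1$. Withdraw the selection for the target $g+2$, and end the block after $J$ with right dummies at $g+4$. Its last width is $2-v=2-\eta_2$. By~\eqref{eq:last} and $s^*>g-u+\gamma$, Lemma~\ref{lem:bypass} applies with $b=g-u$, $w=g+4$ and $\mu=1$. The helper satisfies~\eqref{eq:fresh}.

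If $g+4=W$, we are done. Otherwise, the tile containing $g+4$ is not adjacent to $J$, since neither contains $g+3$. So all tiles selected for the targets from $g+4$ onward follow $J$. They form a block on $[g+2,W]$. The proof of Lemma~\ref{lem:short} applies to this block, with the left dummies located at the two terms equal to $g+2$.

\noindent$\bullet$ \textbf{Case (ii):} $v=\eta_1$. Withdraw the selection for the target $g$. If $g>2$, then, as in Case (i), the remaining leaders before $J$ form a block on $[0,g]$ that satisfies~\eqref{eq:width}. If $g=2$, there are none.

Begin a block at $J$ with left dummies at $g-2$. Its first width is at most $2-u=2-\eta_2$. By~\eqref{eq:last}, Lemma~\ref{lem:bypass} applies with $b=g-2$, $w=s^*\le g+2+v$ and $\mu=1$. The helper starts before $s^*$, and its end is at least $g-2+\gamma-\tau>g-u=\sigma(J)$. So it is not a leader.

In both cases at most $n$ distinct relays are used, and by Lemmas~\ref{lem:block} and~\ref{lem:concat} they span $[0,W]$.

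\end{document}
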